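\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mms}{\mathit{mms}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Two Thirds of the Maximin Share]{Two Thirds of the Maximin Share on Cycles and Block-Cactus Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Indivisible goods placed on the vertices of a graph are to be divided among agents with additive utilities so that every agent gets a connected set. Lonc and Truszczynski proved that on a cycle every agent can be guaranteed $(\sqrt5-1)/2$ of her maximin share. We raise this fraction to $2/3$ and prove it for every connected graph whose blocks are cycles or complete graphs. The best published guarantee for these graphs was $1/2$. For rational utilities the allocation can be computed in polynomial time. For cacti and agents of at most two types we show that the optimal guarantee is $3/4$.
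\end{abstract}

\maketitle

\section{Introduction}

When goods cannot be cut, proportional and envy-free divisions may fail to exist. Budish \cite{Bu} proposed a weaker benchmark, the \emph{maximin share}. It is the value an agent can secure by splitting the goods into as many bundles as there are agents and taking the worst one. Procaccia and Wang \cite{PW} showed that even this cannot always be given to all agents with additive utilities, but that $2/3$ of it can. Efficient algorithms achieving $2/3$ were found by Barman and Krishnamurthy \cite{BK} and by Garg, McGlaughlin and Taki \cite{GMT}, and fractions above $3/4$ are now known \cite{AG}.

We work in the model of Bouveret, Cechl\'arov\'a, Elkind, Igarashi and Peters \cite{BCEIP}. Goods are the vertices of a graph, and only connected bundles are allowed, both in the allocation and in the definition of the share. Bouveret \emph{et al.} proved that on trees all agents can receive their full shares, and that this fails on cycles. Lonc and Truszczynski \cite{LT} then showed that on a cycle the fraction $(\sqrt5-1)/2\approx0.618$ can be guaranteed to any number of agents, in polynomial time. They also proved that $3/4$ is the optimal fraction on cycles for two or three types of agents, and conjectured that $3/4$ is attainable on cycles without this restriction.

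Later work reached larger classes of graphs at the price of smaller fractions. Lonc \cite{Lo} treated graphs without large induced stars. Closest to our work, Bla\v{z}ej, D\k{e}bski, Lonc, Piecyk and Rz\k{a}\.{z}ewski \cite{BDLPR} obtained $1/2$ for \emph{block-cactus graphs}, the connected graphs in which every block is a cycle or a complete graph. This class contains all trees, cycles, cacti and block graphs.

We improve the theorem of Lonc and Truszczynski in both the fraction and the class of graphs. All utilities are additive and non-negative. We prove the following.

\smallskip\noindent
1. On every block-cactus graph, any number of agents can be given disjoint connected bundles worth at least $2/3$ of their maximin shares (Theorem \ref{main}).

\smallskip\noindent
2. For rational utilities, such an allocation can be found in polynomial time (Theorem \ref{poly}), although computing the shares themselves is NP-hard on complete graphs \cite{BL}.

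\smallskip\noindent
3. On every cactus, agents of at most two types can be guaranteed $3/4$ of their shares, and this is optimal (Theorem \ref{two}).

\smallskip
Like \cite{BDLPR}, we remove one block at a time and move its leftover value to a cut vertex. One bundle may meet many blocks, so small losses of leftover value could add up. We avoid such losses by deciding \emph{who} is served inside a block while leaving open \emph{how}. The same agents can then be rearranged to suit whoever eventually receives the cut vertex. This resembles fair division with a secretive agent \cite{ABR}.

\section{Definitions and Basic Observations}

Let $G$ be a connected graph whose vertices are \emph{goods}. A \emph{utility function} assigns a non-negative real to each good and is extended to sets by additivity. A \emph{bundle} is a set of goods that is empty or induces a connected subgraph. An \emph{$n$-split} is a sequence of $n$ disjoint bundles covering all goods. We put
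\[
\mms^{(n)}(G,u)=\max_{P_1,\dots,P_n}\ \min_j u(P_j),
\]
where the maximum is over all $n$-splits. Given agents with utility functions $u_1,\dots,u_n$, an $n$-split $A_1,\dots,A_n$ is a \emph{$c$-sufficient allocation} if $u_i(A_i)\ge c\cdot\mms^{(n)}(G,u_i)$ for all $i$. Agents with the same utility function are of the same \emph{type}. Since $G$ is connected, any $n$ disjoint bundles can be enlarged to an $n$-split. We may therefore leave goods unallocated.

We will scale the shares to $1$. Accordingly, an agent \emph{accepts} a bundle if it is worth at least $2/3$ to her, and \emph{rejects} it otherwise. A set of agents can be \emph{served in} a set $X$ of goods if its members can be given disjoint bundles, contained in $X$, that they accept. The next lemma is the moving-knife argument of \cite{BCEIP}. It holds for any positive threshold of acceptance.

\begin{lemma}\label{path}
If each of $t$ agents accepts $t$ disjoint bundles of a path, then these agents can be served in that path.
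\end{lemma}
\begin{proof}
Take the shortest prefix accepted by some agent and give it to her. It meets at most the first of the $t$ bundles of any other agent. Continue by induction.
\end{proof}

A \emph{block} is a maximal connected subgraph with no cut vertex of its own. We identify it with its vertex set. A \emph{cactus} is a connected graph whose blocks are cycles or have at most two vertices. Every block-cactus graph $G$ with at least two vertices has a block $B$ and a vertex $r\in B$ such that no vertex of
\[
D=B\setminus\{r\}
\]
has a neighbor outside $B$. We call $(B,r)$ an \emph{end block}. The graph $G-D$ is again a block-cactus graph. A bundle that meets $D$ either lies in $D$ or contains $r$. If a bundle $A$ contains $r$, then $A\cap B$ and $A\setminus D$ are bundles.

We describe what an end block is worth to an agent by two numbers: how many bundles of value $1$ it provides, and how much value remains for a bundle through $r$. For complete blocks we relax this description, using the following terms.

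A \emph{list} is a non-increasing sequence of non-negative reals. A list $L$ \emph{dominates} $L'$ if $L\ge L'$ entrywise after padding with zeros. Equivalently, up to zeros, $L'$ is obtained from $L$ by deleting entries, lowering entries and sorting. An entry is \emph{large} if it exceeds $1/3$. Put $\eps(w)=0$ for $w\le1/3$ and $\eps(w)=1$ for $w>1/3$. A list is \emph{$(k,w)$-balanced} if its sum is at least $k+w$ and its large entries can be divided into $k+\eps(w)$ \emph{groups}, possibly empty, each of sum at most $1$.

Let $k\ge0$ be an integer and let $0\le w\le1$. The pair $(k,w)$ is an \emph{offer} of $(B,r)$ for $u$ in the following cases.
\begin{itemize}
\item $B$ is a cycle of length at least $4$, there are $k$ disjoint bundles in $D$ of value at least $1$ each, and there is a bundle $R$ disjoint from them with $r\in R\subseteq B$ and $u(R\setminus\{r\})\ge w$.
\item $B$ is complete and the list of the values of $u$ on $D$ dominates a $(k,w)$-balanced list.
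\end{itemize}
Offers depend only on the values on $D$, and they remain offers when these values increase. The pair $(0,0)$ is always an offer.

\begin{lemma}\label{offers}
Let $(B,r)$ be an end block.
\begin{enumerate}
\item[(a)] Suppose $D$ contains $k$ disjoint bundles of value at least $1$, and $R$ is a bundle disjoint from them with $r\in R\subseteq B$. Then $(k,w)$ is an offer, where $w=\min(1,u(R\setminus\{r\}))$.
\item[(b)] If $(k,w)$ is an offer for $u$, and $u'$ differs from $u$ on one good, then $(k,0)$ or $(k-1,w)$ is an offer for $u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For cycles, (a) is the definition. For (b), discard the one of the $k$ bundles that contains the changed good. If there is none, take $R=\{r\}$.

Let $B$ be complete. For (a), keep only the goods of the $k$ bundles and of $R\setminus\{r\}$. Lower their values so that these sets are worth exactly $1,\dots,1$ and $w$, and group the large entries by the set containing them. If $w\le1/3$, the last set has no large entry.

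In (b) we may assume $k\ge1$. Let $L$ be a balanced list witnessing the offer. The list of $u'$ dominates $L$ with its first entry deleted. If that entry is large, delete its whole group. Otherwise all groups are empty, and we delete the entry and one group. The result is $(k-1,w)$-balanced.
\end{proof}

Now let $N$ be a set of agents, each agent $i$ having an offer $(k_i,w_i)$. A set $S\subseteq N$ is a \emph{settlement} if it can be served in $D$ and every $i\in N\setminus S$ satisfies one of the following conditions.
\begin{enumerate}
\item[(S1)] $k_i<|S|$.
\item[(S2)] $k_i=|S|$, and there is a bundle $R$ with $r\in R\subseteq B$ such that $u_i(R\setminus\{r\})\ge\min(w_i,2/3)$ and $S$ can be served in $B\setminus R$.
\end{enumerate}

The bundle $R$ must be allowed to depend on $i$. For example, let $B$ be a $4$-cycle. Let two agents value the path $D$ at $(0.4,0.6,0.6)$ and two others at $(0.6,0.6,0.4)$. All four have the offer $(1,0.6)$, and only one can be served in $D$. Giving her the first two goods leaves too little for the second type, and giving her the last two leaves too little for the first. But she accepts both pairs, so she forms a settlement.

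In the next two sections we show that settlements always exist.

\section{Settlements on a Cycle}\label{sec:cycle}

Let $B$ be a cycle of length at least $4$. Number the goods of the path $D$ by $1,\dots,m$. We write $(x,y]$ for the bundle $\{x+1,\dots,y\}$ and $u(x,y]$ for its value.

Consider an agent $i$ with $k_i\ge1$. The $k_i$ bundles in her offer lie in the path $B\setminus R$. We enlarge them to cover this path. Then, as in \cite{LT}, we lower her values inside them until each is worth exactly $1$. This gives her \emph{cuts} $p_i^0<\dots<p_i^{k_i}$ with
\[
u_i(p_i^{t-1},p_i^t]=1\quad(1\le t\le k_i),\qquad u_i(D)\ge k_i+w_i.
\]
A settlement for the lowered utilities is a settlement for the original ones, so we use the lowered utilities throughout this section.

Let $s$ be the largest number of agents that can be served in $D$. If $s=0$, then all $k_i$ are $0$ and the empty set is a settlement. Assume $s\ge1$.

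A \emph{track} is a sequence of integers $0\le x_0<\dots<x_s\le m$. Its \emph{slots} are the bundles $I_t=(x_{t-1},x_t]$, $1\le t\le s$. A set of $s$ agents \emph{fits} the track if its members can be matched to distinct slots that they accept. A track is \emph{feasible} if some set fits it. If $s$ agents can be served in $(z,m]$, then extending their bundles to the left gives a feasible track with $x_0=z$.

An agent $i$ is \emph{content} with a track if $k_i<s$, or if $k_i=s$ and $u_i(x_0,x_s]\le s$. If $S$ fits the track, then every content agent outside $S$ satisfies (S1) or (S2), with $R=B\setminus(x_0,x_s]$.

Put
\[
\Omega=\{0\}\cup\{p_i^0: i\in N,\ k_i\ge s\}.
\]
Among the feasible tracks with $x_0\in\Omega$ we fix one with the largest $x_0$ and, subject to that, the smallest $x_1+\dots+x_s$. An agent is \emph{spare} if some set that fits this track omits her. Let $U$ be the set of spare agents who are not content with it. Our aim is to show that any $s$ or fewer agents of $U$ can be placed on the track.

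\begin{lemma}\label{tight}
A spare agent rejects $(0,x_0]$, $(x_s,m]$ and every proper prefix of a slot.
\end{lemma}
\begin{proof}
Take a fitting set that omits her. If she accepted $(0,x_0]$ or $(x_s,m]$, then $s+1$ agents could be served. If she accepted $(x_{t-1},y]$ with $y<x_t$, we could replace $x_t$ by $y$ and let her replace the holder of slot $t$. No other slot shrinks, so we would get a feasible track with the same $x_0$ and a smaller sum.
\end{proof}

Let $i\in U$, so that $k_i\ge s$. We call $i$ \emph{early} if $p_i^0\le x_0$, and \emph{late} otherwise. Let $c_i^1<c_i^2<\cdots$ be her cuts that exceed $x_0$. If $i$ is late, then $c_i^t=p_i^{t-1}$. If $i$ is early, then $p_i^1>x_0$ by Lemma \ref{tight}, so $c_i^t=p_i^t$. In this case we also put $c_i^0=p_i^0$. Thus $c_i^1,\dots,c_i^s$ always exist, and $c_i^{s+1}$ exists unless $i$ is early and $k_i=s$. Define
\[
d_i(t)=u_i(0,x_t]-u_i(0,c_i^t]
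\]
for $1\le t\le s$, and also for $t=0$ if $i$ is early. Whenever $d_i(t)$ is defined and $t<s$,
\begin{equation}\label{slot}
u_i(I_{t+1})=1+d_i(t+1)-d_i(t).
\end{equation}

\begin{lemma}\label{drift}
Let $i\in U$.
\begin{enumerate}
\item[(a)] $d_i(t)>1/3$ whenever $d_i(t)$ is defined.
\item[(b)] If $1\le t<s$ and $i$ rejects $I_{t+1}$, then $d_i(t)>2/3$.
\item[(c)] If $i$ rejects $I_1$, then $i$ is late and $d_i(s)>2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the subscript $i$.

(a) Suppose that $d(t)\le1/3$ and that $c^{t+1}$ exists. Then
\[
u(0,c^{t+1}]-u(0,x_t]=1-d(t)\ge2/3,
\]
so $i$ accepts $(x_t,c^{t+1}]$. Lemma \ref{tight} gives $t<s$ and $x_{t+1}\le c^{t+1}$. Hence $d(t+1)\le0$.

Assume that (a) fails, and let $t$ be the least index with $d(t)\le1/3$. Repeating the step above shows that $c^{s+1}$ does not exist, and that $d(s)\le0$ if $t<s$. So $i$ is early and $k=s$. Since she is not content,
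\[
s<u(x_0,x_s]=s+d(s)-d(0),
\]
and thus $d(s)>d(0)\ge0$. It follows that $t=s$. But then $d(0)<d(s)\le1/3$, contrary to the choice of $t$.

(b) By (\ref{slot}) and (a), $d(t)>d(t+1)+1/3>2/3$.

(c) If $i$ were early, the computation in (b) would give $u(p^0,x_0]=d(0)>2/3$, contrary to Lemma \ref{tight}. So $i$ is late. If $k=s$, then
\[
s<u(x_0,x_s]=u(I_1)+s-1+d(s)-d(1),
\]
so $d(s)>1-u(I_1)+d(1)>2/3$. If $k>s$, then $c^{s+2}$ exists, and Lemma \ref{tight} gives $2-d(s)\le u(x_s,m]<2/3$.
\end{proof}

Thus an agent of $U$ who rejects a slot has many acceptable bundles elsewhere. We use them to rule out a violation of Hall's condition.

\begin{lemma}\label{hall}
Every set of at most $s$ agents of $U$ is contained in a set that fits the track.
\end{lemma}
\begin{proof}
Let $F\subseteq U$ with $|F|\le s$, and let $\Gamma$ be the set of slots accepted by at least one member of $F$. We claim that $|\Gamma|\ge|F|$.

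Suppose not. Then some slot is not in $\Gamma$. Let $t$ be the least index such that $1\le t<s$ and $I_{t+1}\notin\Gamma$. If there is none, then $I_1\notin\Gamma$ and we put $t=s$. In both cases Lemma \ref{drift} gives $d_i(t)>2/3$ for all $i\in F$. So each $i\in F$ accepts the $t$ disjoint bundles
\begin{equation}\label{own}
(c_i^1,c_i^2],\ \dots,\ (c_i^{t-1},c_i^t],\ (c_i^t,x_t].
\end{equation}

Fix a matching of some fitting set to the slots. Let $O$ consist of the $s-t$ agents matched to $I_{t+1},\dots,I_s$, and let $F'=F\setminus O$. The members of $F\cap O$ hold slots of $\Gamma$, and the slots $I_2,\dots,I_t$ also belong to $\Gamma$. Hence $|F\cap O|\le|\Gamma|-(t-1)$, and so $|F'|\ge t$. If $I_1\in\Gamma$, the same count gives $|F'|\ge t+1$.

Choose $j\in F'$ for which $z=c_j^1$ is smallest. By (\ref{own}) and Lemma \ref{path}, any $t$ agents of $F'$ can be served in $(z,x_t]$. Together with $O$ they form a set of $s$ agents served in $(z,m]$.

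If $j$ is late, then $z=p_j^0\in\Omega$ and $z>x_0$. This contradicts the choice of $x_0$. If $j$ is early, she accepts $I_1$ by Lemma \ref{drift}(c), so $|F'|\ge t+1$. We take the $t$ agents from $F'\setminus\{j\}$ and give $j$ her bundle $(p_j^0,z]$. Now $s+1$ agents are served, which contradicts the definition of $s$. The claim is proved.

By Hall's theorem, any set of at most $s$ agents of $U$ can be matched to slots they accept. As the track is feasible, augmenting paths turn this matching into one that covers all slots. Matched agents stay matched during augmentation.
\end{proof}

\begin{theorem}\label{cycle}
If $B$ is a cycle of length at least $4$, then every set $N$ of agents with offers has a settlement.
\end{theorem}
\begin{proof}
We keep the lowered utilities and the cuts fixed. We show by induction on $|N|$ that there is a settlement of size exactly $s$. We may assume $s\ge1$.

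If $|U|\le s$, Lemma \ref{hall} gives a fitting set $S\supseteq U$. The agents outside $S$ are spare and not in $U$, so they are content. Thus $S$ is a settlement.

Let $|U|>s$. By Lemma \ref{hall}, every $s$-element subset of $U$ fits the track. Hence all agents of $N\setminus U$ are spare, and therefore content.

We check that $U\ne N$. Let $z=\min\{p_i^0:i\in U\}$. By Lemma \ref{path}, $s$ agents can be served in $(z,m]$. As $z\in\Omega$, we get
\begin{equation}\label{start}
x_0\ge z.
\end{equation}
Consequently $x_0=p_i^0$ for some agent $i$ with $k_i\ge s$, even when $x_0=0$. If this agent were in $U$, she would be early with $d_i(0)=0$, contrary to Lemma \ref{drift}(a).

The largest number of agents of $U$ that can be served in $D$ is again $s$. By induction, the set $U$ has a settlement $S$ of size $s$. The agents of $U\setminus S$ satisfy (S1) or (S2) by the choice of $S$. So do the agents of $N\setminus U$, because they are content and $S$ fits our track.
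\end{proof}

\section{Settlements on a Complete Graph}

For complete blocks we allocate positions in sorted lists and convert them to goods at the end, a device due to Bouveret and Lema\^itre \cite{BL}. Separating the values at $1/3$ and filling a bag with small goods is familiar from \cite{GMT}. Here we must also handle different numbers $k_i$ and preserve the leftover values $w_i$.

Call a list \emph{$(k,w)$-rich} if it has at least $2k+1+\eps(w)$ large entries, and \emph{$(k,w)$-good} if it is $(k,w)$-balanced or $(k,w)$-rich. For a set $A$ of positions, $L(A)$ is the sum of the entries of $L$ in these positions, and $L-A$ is the list of the other entries.

\begin{lemma}\label{step}
Suppose each agent $i$ of a non-empty set has a $(k_i,w_i)$-good list $L_i$ of length $m$, with $k_i\ge1$. Then there is a set $A$ of positions such that $L_j(A)\ge2/3$ for some $j$ and, for every $i$, the list $L_i-A$ dominates a $(k_i-1,w_i)$-good list.
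\end{lemma}
\begin{proof}
Let $b$ be the largest number of large entries in any of the lists, and let $F=\{1\}\cup\{b+1,\dots,m\}$. We choose $A$ by one of two rules.

\smallskip\noindent
\textbf{Rule 1.} If $L_j(F)\ge2/3$ for some $j$, let $A$ be the shortest initial segment of $F$ whose sum is at least $2/3$ in some list.

\smallskip\noindent
\textbf{Rule 2.} Otherwise all entries are below $2/3$. Also $b\ge2$, because every list has sum at least $1$. Let $A=\{b-1,b\}$. Its sum exceeds $2/3$ in a list with $b$ large entries.

\smallskip
Fix an agent, omit her subscript, and write $\eps=\eps(w)$. The set $A$ holds at most two large entries of $L$. So if $L$ is $(k,w)$-rich, then $L-A$ is $(k-1,w)$-rich. Assume that $L$ is balanced. It has $k+\eps\ge1$ groups, each with at most two entries, and no entry exceeds $1$.

\smallskip\noindent
\textbf{Case 1.} $A$ holds two large entries.

Then Rule 2 was used, $L$ has exactly $b$ large entries, and $A$ holds the two smallest of them. Some group has two entries. Otherwise $b\le k+\eps$, and
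\[
L(F)\ge k+w-\tfrac23(b-1)\ge\tfrac k3+w+\tfrac23(1-\eps)\ge\tfrac23,
\]
so Rule 1 would apply. Deleting a two-element group from $L$ leaves a $(k-1,w)$-balanced list, which $L-A$ dominates.

\smallskip\noindent
\textbf{Case 2.} $A$ holds at most one large entry, and every group has two entries.

Then $L-A$ has at least $2(k+\eps)-1\ge2(k-1)+1+\eps$ large entries, so it is $(k-1,w)$-rich.

\smallskip\noindent
\textbf{Case 3.} $A$ holds at most one large entry, and some group has at most one entry.

We have $L(A)\le1$. Indeed, either $A=\{1\}$, or the last entry in $A$ is at most $1/3$ and the others sum to less than $2/3$. If some group is empty, we discard it, and $L-A$ is $(k-1,w)$-balanced. Otherwise let $\{g\}$ be a one-element group.

Under Rule 1, exchange $g$ with the first entry of $L$ in the grouping. All group sums remain at most $1$. The first entry now forms a group of its own and lies in $A$, so $L-A$ is $(k-1,w)$-balanced.

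Under Rule 2, the set $A$ holds entries $a\ge a'$, where $a'\le1/3$. The entry $a$ is either not large or the last large entry, so $a\le g$. Hence $L-A$ dominates the list obtained from $L$ by deleting $g$ and $a'$. This list is $(k-1,w)$-balanced, since $g+a'\le1$.
\end{proof}

\begin{theorem}\label{clique}
If $B$ is complete, then every set $N$ of agents with offers has a settlement.
\end{theorem}
\begin{proof}
Start with $S=\emptyset$ and with the balanced lists witnessing the offers, written in positions $1,\dots,|D|$. For $t=1,2,\dots$, the participants of round $t$ are the agents outside $S$ with $k_i\ge t$. We stop when there are none.

We maintain that each participant has a $(k_i-t+1,w_i)$-good list on the unassigned positions. Apply Lemma \ref{step}, assign $A$ to $j$, and add $j$ to $S$. Replace the list of every other participant by the dominated list given by the lemma. The entry of an agent in a given position never increases.

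At the end, $k_i\le|S|$ for all $i\notin S$. If $k_i=|S|$, then $i$ took part in every round, so her list on the unassigned positions is $(0,w_i)$-good. Its sum is at least $w_i$ if it is balanced, and at least $(1+\eps(w_i))/3$ if it is rich. In both cases it is at least $\min(w_i,2/3)$.

Fix such an agent $i$ and assign her all remaining positions. For $q=1,\dots,|D|$, let the holder of position $q$ take her most valuable remaining good of $D$. This good is worth at least the $q$th largest of her values on $D$, and so at least her entry in position $q$. Since $B$ is complete, all resulting sets are bundles. Thus $S$ is served, and $r$ together with the goods taken by $i$ is the bundle $R$ required in (S2). If there is no such agent $i$, we skip the unassigned positions, and the same procedure serves $S$ in $D$.
\end{proof}

\section{Approximate Maximin Share Allocations on Block-Cactus Graphs}

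Let $G$ be a block-cactus graph. Fix an end block $(B,r)$ of $G$, an end block of $G-D$, and so on, until one vertex is left. For a utility function $u$ on $G$, let $u^w$ be its restriction to $G-D$ with the value of $r$ increased by $w$.

We define the \emph{capacity} $\kappa(G,u)$ recursively. If $G$ has one vertex, the capacity is $1$ if that vertex is worth at least $1$, and $0$ otherwise. If $G$ has more vertices,
\begin{equation}\label{cap}
\kappa(G,u)=\max\{k+\kappa(G-D,u^w): (k,w)\text{ is an offer for }u\}.
\end{equation}
The maximum exists because $k\le|D|$ in every offer.

\begin{lemma}\label{capacity}
The capacity has the following properties.
\begin{enumerate}
\item[(a)] If $G$ has $n$ disjoint bundles of value at least $1$ each, then $\kappa(G,u)\ge n$.
\item[(b)] If $u\le u'$, then $\kappa(G,u)\le\kappa(G,u')$.
\item[(c)] If $u$ and $u'$ differ on at most one good, then $\kappa(G,u')\ge\kappa(G,u)-1$.
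\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the number of goods. The one-vertex case and the inductive step for (b) are immediate.

(a) Suppose $k$ of the bundles lie in $D$. If one of the bundles contains $r$, let $R$ be its intersection with $B$. Otherwise let $R=\{r\}$. Take the offer $(k,w)$ of Lemma \ref{offers}(a). The other $n-k$ bundles, with $D$ removed, are bundles of $G-D$ worth at least $1$ under $u^w$.

(c) Let $(k,w)$ attain the maximum for $u$. If $u$ and $u'$ agree on $D$, then $(k,w)$ is an offer for $u'$, and we apply induction in $G-D$. Otherwise they agree on $G-D$, and we use Lemma \ref{offers}(b). If $(k-1,w)$ is an offer for $u'$, we are done. If $(k,0)$ is, we use the inequality $\kappa(G-D,u^0)\ge\kappa(G-D,u^w)-1$, which holds by induction.
\end{proof}

\begin{lemma}\label{serve}
If each agent $i$ of an $n$-element set $N$ satisfies $\kappa(G,u_i)\ge n$, then $N$ can be served in $G$.
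\end{lemma}
\begin{proof}
We use induction on the number of goods, the one-vertex case being clear. For each agent choose an offer $(k_i,w_i)$ attaining the maximum in (\ref{cap}). By Theorems \ref{cycle} and \ref{clique} there is a settlement $S$.

For $i\in N\setminus S$, put $v_i=u_i^0$ if (S1) holds and $v_i=u_i^{w_i}$ if (S2) holds. In the first case Lemma \ref{capacity}(c) gives
\[
\kappa(G-D,v_i)\ge n-k_i-1\ge n-|S|.
\]
In the second case $\kappa(G-D,v_i)\ge n-k_i=n-|S|$. By induction, $N\setminus S$ can be served in $G-D$ with respect to the functions $v_i$.

On $G-D$ the functions $v_i$ and $u_i$ differ only at $r$, and only in case (S2). So if $r$ does not go to an agent satisfying (S2), we finish by serving $S$ in $D$. Suppose that $r$ goes to such an agent $i$. Add to her bundle the set $R$ given by (S2), and serve $S$ in $B\setminus R$. Her bundle stays connected. Either $u_i(R\setminus\{r\})\ge w_i$, which makes up for the value added to $r$, or $u_i(R\setminus\{r\})\ge2/3$. In both cases she accepts her bundle under $u_i$.
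\end{proof}

\begin{theorem}\label{main}
For every block-cactus graph $G$ and any $n$ agents with additive non-negative utilities, a $\frac23$-sufficient allocation exists.
\end{theorem}
\begin{proof}
Give empty bundles to the agents whose maximin share is $0$. Divide the utility function of every other agent by her share. By Lemma \ref{capacity}(a), each of these agents has capacity at least $n$. There are at most $n$ of them, so Lemma \ref{serve} applies.
\end{proof}

For two types of agents on a cactus the same approach gives the optimal constant. Lonc and Truszczynski \cite{LT} observed that on a cycle, unless a simple reduction applies, one type values at least one of any two consecutive bundles of the other at $3/4$ or more. We adapt this observation to an end block.

\begin{theorem}\label{two}
For every cactus and any agents of at most two types, a $\frac34$-sufficient allocation exists. The constant $\frac34$ cannot be increased.
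\end{theorem}
\begin{proof}
In \cite{LT} there is an instance with a cycle of twelve goods and six agents of two types that has no $c$-sufficient allocation for $c>3/4$. It remains to prove existence.

In this proof the threshold of acceptance is $3/4$, and in (S2) we require $u_i(R\setminus\{r\})\ge w_i$. We show by induction on the number of goods that $n$ agents of at most two types can be served if each has $n$ disjoint bundles of value at least $1$. This is clear for one type. So let there be $n_a\ge1$ agents of type $a$ and $n_b\ge1$ of type $b$. After enlarging bundles and lowering values, each type has an $n$-split into bundles of value exactly $1$.

Let $(B,r)$ be an end block. Then $D$ is a path. Suppose some agent accepts a subpath of $D$ that meets only one bundle of each split. We give it to her and apply induction to the remaining cactus. So assume that there is no such subpath.

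Call a bundle of a split \emph{inner} if it lies in $D$. For an agent $i$, let $k_i$ be the number of her inner bundles, and let $w_i$ be the value of the rest of $D$. It suffices to find a settlement $S$ for these pairs. Indeed, each agent outside $S$ then has $n-|S|$ disjoint bundles of value at least $1$ in $G-D$, under $u_i^0$ in case (S1) and under $u_i^{w_i}$ in case (S2). There are still at most two types, and we finish as in Lemma \ref{serve}.

If there are no inner bundles, take $S=\emptyset$. Otherwise, by our assumption, every inner bundle has a cut of the other type strictly inside it. Hence both types have inner bundles, and their cuts are distinct and alternate. Let $V_1,\dots,V_M$ be the pieces between consecutive cuts, and put $E_j=V_j\cup V_{j+1}$. Name the types so that the inner bundles of $a$ are $E_1,E_3,\dots$ and those of $b$ are $E_2,E_4,\dots,E_{2s}$. Then $M$ is $2s+1$ or $2s+2$. By Lemma \ref{path} we may assume $n\ge s+1$.

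The \emph{odd plan} hands out $E_1,E_3,\dots,E_{2s-1}$, and the \emph{even plan} hands out $E_2,E_4,\dots,E_{2s}$. Let $\alpha$ be the number of bundles of the even plan accepted by $a$, and $\beta$ the number of bundles of the odd plan accepted by $b$.

Nobody accepts a single piece. So both pieces of an inner bundle $E_j$ are worth more than $1/4$ to its type, and one is worth at least $1/2$. That type therefore accepts $E_{j-1}$ or $E_{j+1}$, provided that $V_{j-1}$ and $V_{j+2}$ exist and are worth more than $1/4$ to it. Thus $b$ accepts one of any two consecutive sets among $E_3,E_5,\dots,E_{2s-1}$, and
\[
\beta\ge\lfloor(s-1)/2\rfloor.
\]

Call $b$ \emph{exposed} if $u_b(V_1)>u_b(V_{2s+1})$. If $b$ is not exposed, the odd plan leaves her at least $w_b$ in $D$. If $b$ is exposed, the argument above also applies with $V_1$ in place of $V_{2s+1}$. She then accepts one of any two cyclically consecutive bundles of the odd plan, so $\beta\ge\lceil s/2\rceil$.

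\smallskip\noindent
\textbf{Case 1.} $M=2s+1$.

Reversing the path exchanges the types. So we call $a$ exposed if $u_a(V_{2s+1})>u_a(V_1)$, and the corresponding statements hold for $a$, $\alpha$ and the even plan. In this case $S$ will have $s$ members.

If $n_b\le\beta$, include all agents of type $b$ in $S$ and use the odd plan. The case $n_a\le\alpha$ is symmetric. Assume $n_a>\alpha$ and $n_b>\beta$.

If both types are exposed, then $\alpha+\beta\ge s$. Choose $S$ with at most $\alpha$ agents of type $a$ and at most $\beta$ of type $b$. Both plans serve $S$, so it is a settlement.

Otherwise we may assume by symmetry that $a$ is not exposed, and that either $b$ is exposed or $n_b\ge n_a$. Then $n_b\ge\lceil(s+1)/2\rceil\ge s-\alpha$. The even plan serves $\alpha$ agents of type $a$ and $s-\alpha$ of type $b$, and it leaves enough value for both types.

\smallskip\noindent
\textbf{Case 2.} $M=2s+2$.

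Every piece lies in an inner bundle of $a$, so $\alpha\ge\lfloor s/2\rfloor$. If $n_a\le\alpha$, choose $s$ agents including all those of type $a$, and use the even plan. Otherwise $n_a\ge\lfloor s/2\rfloor+1$, and hence $n_a+\beta\ge s$.

If $n_a+\beta\ge s+1$, serve $s+1$ agents, at most $\beta$ of them of type $b$, with $E_1,E_3,\dots,E_{2s+1}$. The remaining agents of type $a$ satisfy (S2), and those of type $b$ satisfy (S1).

If $n_a+\beta=s$, then $\beta<\lceil s/2\rceil$, so $b$ is not exposed. The odd plan serves all agents of type $a$ and $\beta$ agents of type $b$, and these form a settlement.
\end{proof}

\section{Algorithms}

The proof of Theorem \ref{main} uses the maximin shares and an extremal track. We now replace the former by capacities and the latter by local search. We use the polynomial-time algorithms for bipartite matching and for maximum-weight matching with a bounded number of edges \cite{Sch}.

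\begin{theorem}\label{poly}
Given a block-cactus graph and $n$ agents with non-negative rational additive utilities, a $\frac23$-sufficient allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
\emph{Offers and capacities.} By Lemma \ref{capacity}(b) and (c), a lexicographically largest offer attains the maximum in (\ref{cap}). So capacities can be computed block by block once we can find such an offer. For a cycle, we try every bundle $R$ containing $r$ and greedily cut the path $B\setminus R$ into bundles of value at least $1$.

For a complete block, let $\Psi(g)$ be the largest sum of a list that is dominated by the list of values on $D$ and whose large entries can be divided into $g$ groups of sum at most $1$. A group $Q$ can contribute up to $\min(u(Q),1)$, and a good $x$ outside all groups up to $\min(u(x),1/3)$. Hence
\[
\Psi(g)=\sum_{x\in D}\min(u(x),\tfrac13)+\max_{\mathcal Q}\sum_{Q\in\mathcal Q}\Bigl(\min(u(Q),1)-\tfrac{|Q|}{3}\Bigr).
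\]
Here $\mathcal Q$ ranges over families of at most $g$ disjoint sets, each consisting of one or two goods worth more than $1/3$. Representing singletons by pendant edges makes this a maximum-weight matching problem with at most $g$ edges. Its solution also gives the list and the groups.

A pair $(k,w)$ is an offer exactly when $k+w\le\Psi(k+\eps(w))$. So for a given $k\le|D|$, the largest $w$ is $\min(1,\Psi(k+1)-k)$ if this exceeds $1/3$. Otherwise it is $\Psi(k)-k$, unless this is negative, in which case there is no offer with this $k$.

\smallskip
\emph{Scaling.} Rescale each $u_i$ to be integer-valued, so that the shares are integers. By Lemma \ref{capacity}(b), binary search finds the largest integer $q_i$ with
\[
1\le q_i\le u_i(V(G))\quad\text{and}\quad\kappa(G,u_i/q_i)\ge n.
\]
By Lemma \ref{capacity}(a), $q_i\ge\mms^{(n)}(G,u_i)$. If there is no such integer, the share is $0$ and the agent can be ignored. We follow the proof of Lemma \ref{serve} for the functions $u_i/q_i$. All values of agent $i$ can be kept integer multiples of $1/(3q_i)$ of polynomial length.

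It remains to compute settlements, with the ways of serving them. For complete blocks, the proofs of Lemma \ref{step} and Theorem \ref{clique} are already polynomial-time procedures.

\smallskip
\emph{Settlements on a cycle.} Lower the utilities as in Section \ref{sec:cycle}. If nobody accepts $D$, return $\emptyset$. Otherwise start with the single slot $D$. We maintain a feasible track with $x_0\in\Omega$, where $s$ now denotes its current number of slots. The spare agents and the set $U$ are found by bipartite matching.

The proof of Theorem \ref{cycle} needs only three properties of the track, which we test in this order.
\begin{enumerate}
\item The conclusion of Lemma \ref{tight} holds. This implies Lemma \ref{drift}.
\item Hall's condition holds for all $F\subseteq U$ with $|F|\le s$.
\item If $|U|>s$, then (\ref{start}) holds.
\end{enumerate}
The first and the third are checked directly. For the second, note that all members of a violating set reject some common slot. So for each slot we try to match all agents of $U$ who reject it. If this always succeeds, the property holds. If it fails, alternating paths from an unmatched agent give a violating set $F$ with $|F|=|\Gamma|+1\le s$.

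When a test fails, the corresponding proof constructs a feasible track with more slots, or one with a larger $x_0\in\Omega$, or one with the same $x_0$ and a smaller sum. When all tests pass, we either obtain a settlement or recurse on the proper subset $U$. The recursive call starts from the present track with $x_0$ replaced by $0$.

Whenever $s+1$ agents are served at any depth of the recursion, we restart with all agents and a track with $s+1$ slots and $x_0=0$. There are at most $m$ restarts. Between two restarts there are at most $n$ levels of recursion, with $O(m^3)$ improvements on each. The final tracks of these levels supply the bundles $R$ in (S2).
\end{proof}

\section{Conclusions}

We showed that $2/3$ of the maximin share can be guaranteed on every block-cactus graph, in polynomial time for rational utilities. The fraction does not deteriorate with the number of blocks, because the agents served in a block can be rearranged for whoever receives its cut vertex.

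We have not determined the optimal constant for arbitrary agents. For cacti, and for block-cactus graphs, it lies between $2/3$ and $3/4$. Theorem \ref{two} suggests that it is $3/4$ for cacti. To prove this it would suffice to establish Theorem \ref{cycle} with $3/4$ in place of $2/3$, for cycles of all lengths. Our argument does not give that, because the proof of Lemma \ref{drift}(b) needs the threshold $c$ to satisfy $2(1-c)\ge c$. It would also be interesting to find other $2$-connected graphs that always admit settlements.

\end{document}
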